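\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bn}{\bar{\nabla}}
\newcommand{\nn}[1]{\|#1\|_\eta^2}
\newcommand{\avg}{\frac1T\sum_{t=1}^T}

\begin{document}

\title{A Short Convergence Proof for BiAdam and VR-BiAdam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
BiAdam and VR-BiAdam are adaptive methods for stochastic bilevel problems with a strongly convex inner objective. Huang, Li and Gao obtained their sample complexities, $\tilde O(\epsilon^{-4})$ and $\tilde O(\epsilon^{-3})$, from two long Lyapunov computations. We give one short, self-contained proof for both methods, with or without constraints, over the whole published parameter range. Its main step is to expand the error of the inner gradient in the metric of the inverse averaged Hessian. This identity controls the tracking error and the length of the inner step together. When the inner adaptive scalars $b_t$ are nonincreasing, which the original argument tacitly requires, we recover the published bounds with their constants. For arbitrary $b_t\in[b_l,b_u]$ we prove the same bounds multiplied by $\sqrt{b_u/b_l}$, and we show that they are false without a factor of this order.
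\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{B}{ilevel} problems arise when a loss is evaluated at the solution of another optimization problem, as in hyper-parameter tuning and meta-learning. This paper concerns the stochastic problem
\begin{align}
 \min_{x\in\cX}\ & F(x):=f(x,y^*(x)), & f(x,y)&=\E_\xi f(x,y;\xi), &&\mbox{(Outer)} \label{eq:problem}\\
 \mbox{s.t. }\ & y^*(x)=\arg\min_{y\in\cY}g(x,y), & g(x,y)&=\E_\zeta g(x,y;\zeta). &&\mbox{(Inner)} \nonumber
\end{align}
The sets $\cX\subseteq\R^d$ and $\cY\subseteq\R^n$ are closed and convex, $g(x,\cdot)$ is strongly convex, and $F$ need not be convex.

Huang, Li and Gao \cite{biadam} proposed two single-loop methods with adaptive learning rates for (\ref{eq:problem}). Their main result, Theorems 1--4 of \cite{biadam}, gives the rate $\tilde O(T^{-1/4})$ for BiAdam and $\tilde O(T^{-1/3})$ for VR-BiAdam. The difficulty is a feedback loop: errors in the gradient estimates move the iterates, and movement of the iterates creates new errors. Because the inner update also uses momentum, one has to bound the length of its steps as well as its distance from $y^*(x)$. In \cite{biadam} this takes a long argument with function values, followed by a separate Lyapunov computation for each method. We therefore ask:
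\begin{center}
\begin{tcolorbox}
\textbf{Is there one short argument that gives both rates without shrinking the step sizes or strengthening the assumptions?}
\end{tcolorbox}
\end{center}
We give such an argument; Table \ref{tab:1} compares it with the original. Our \textbf{contributions} are the following.
\begin{itemize}
\item[1)] We derive the inner estimate from the identity
\begin{equation}\label{eq:identity}
 2\langle v,\delta\rangle=\|\delta\|_H^2+\|v\|_{H^{-1}}^2-\|v-H\delta\|_{H^{-1}}^2 .
\end{equation}
Here $\delta=y-y^*(x)$, $v$ is the estimated inner gradient, and $H$ is an averaged Hessian for which $H\delta$ is the true one. The three terms on the right give the contraction, the step length and the estimation error.
\item[2)] We keep the bias of the hypergradient estimator out of all recursions, by observing that its mean is Lipschitz uniformly in the truncation length. All four theorems then follow from one combination of three inequalities.
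\item[3)] We correct the statement. The Lyapunov functions of \cite{biadam} contain the adaptive scalar $b_t$, but their increments are computed as though $b_{t+1}=b_t$. This is harmless if $b_t$ is nonincreasing, and in that case we obtain the published bounds. In general a factor of order $\sqrt{b_u/b_l}$ is sufficient and necessary. The rates in $T$ are unaffected.
\end{itemize}

\begin{table}[h]
\centering
\caption{Ingredients of the two proofs.}\label{tab:1}
\begin{tabular}{l|l|l}
\hline
 & \textbf{Proof in \cite{biadam}} & \textbf{This paper}\\ \hline
Inner step at fixed $x$ & function values, variational inequality, two Young splittings & identity (\ref{eq:identity}), nonexpansive projection\\ \hline
Truncation bias & carried through the Lyapunov recursions & added once, at the end\\ \hline
Final combination & one time-dependent Lyapunov function per method & one sum for both methods\\ \hline
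Lipschitz and bias bounds & three quoted lemmas and two further expansions & one series, estimated termwise\\ \hline
Scalars $b_t$ covered & nonincreasing & arbitrary in $[b_l,b_u]$\\ \hline
\end{tabular}
\end{table}

\section{Related Works}
This section describes the nearest analyses and the origin of the tools that we use.

\subsection{Bilevel Optimization Methods}
The randomized Neumann estimator and the basic Lipschitz bounds are due to Ghadimi and Wang \cite{gw}; see also \cite{ttsa}. Khanduri et al.\ \cite{sustain} proved that this estimator is Lipschitz in mean square, and obtained $\tilde O(\epsilon^{-3})$ for an unconstrained, non-adaptive method through a four-term potential. Guo et al.\ \cite{guo} obtained $\tilde O(\epsilon^{-4})$ with moving averages.

The analysis closest in form to ours is that of Chen, Xiao and Balasubramanian \cite{masoba}, who bound step-size-weighted sums of errors in terms of one another. We organize our estimates in the same way. Their inner update is plain stochastic gradient descent, so it has no momentum error fed by its own steps. Other related work includes a small-gain analysis for strongly convex outer objectives \cite{smallgain}, a framework covering several estimators \cite{pnp}, and a recent study of single-loop implicit differentiation \cite{zhou}. These papers treat other updates, and we know of no other proof of the theorems of \cite{biadam}.

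\subsection{Adaptive Gradient Methods}
General adaptive matrices, which include those of Adam \cite{adam}, were analyzed in SUPER-ADAM \cite{superadam} using the gradient mapping of \cite{glz}. We borrow from \cite{superadam} the outer descent argument and the binary switch between the two momentum estimators. The error recursions for these estimators are standard \cite{wfl,guo,storm}. A different Adam-type bilevel method is analyzed in \cite{adambo} under bounded or light-tailed noise.

Both ingredients of (\ref{eq:identity}) are familiar. Averaged Hessians give a classical proof that exact gradient steps contract \cite{handbook}. Euclidean polarization is used to retain a negative step-length term in inexact descent lemmas \cite{page,guo}. What we add is the use of polarization in the metric $H^{-1}$ for the inner tracking problem.

\section{Preliminaries}
\subsection{Notations}
We write $z=(x,y)$. Norms are Euclidean or spectral, and $\|u\|_H^2=u^THu$. As in \cite{biadam}, a map $h(x,y)$ is called $C$-Lipschitz if it is so in $x$ and in $y$ separately. This implies
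\begin{equation}\label{eq:block}
 \|h(z)-h(z')\|^2\le 2C^2\|z-z'\|^2 .
\end{equation}
For a random map, \emph{$C$-Lipschitz in mean square} means the same with increments measured by $(\E\|\cdot\|^2)^{1/2}$; then (\ref{eq:block}) holds in expectation. Given step sizes $\eta_t$ and a random sequence $u=(u_t)$, we put
\[
 \nn{u}=\sum_{t=1}^T\eta_t\,\E\|u_t\|^2 .
\]

\subsection{Some Mild Assumptions}
The assumptions and their numbering are those of \cite{biadam}. As there, $F^*=\inf_{\cX}F$ is finite, and $\nabla_yg(x,y^*(x))=0$ even when $\cY\ne\R^n$ \cite[Section 3.3]{biadam}.

\begin{assumption}\label{a1}
$\mu I\preceq\nabla^2_{yy}g(z;\zeta)\preceq L_gI$ for all $z$ and $\zeta$, where $\mu>0$.
\end{assumption}
\begin{assumption}\label{a2}
The maps $\nabla_xf$, $\nabla_yf$, $\nabla_yg$, $\nabla^2_{xy}g$, $\nabla^2_{yy}g$ are Lipschitz with respective constants $L_f$, $L_f$, $L_g$, $L_{gxy}$, $L_{gyy}$.
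\end{assumption}
\begin{assumption}[VR-BiAdam only]\label{a3}
Assumption \ref{a2} holds for every sample $f(\cdot;\xi)$, $g(\cdot;\zeta)$.
\end{assumption}
\begin{assumption}\label{a4}
$\|\nabla_yf\|\le C_{fy}$ and $\|\nabla^2_{xy}g\|\le C_{gxy}$ on $\cX\times\cY$.
\end{assumption}
\begin{assumption}\label{a5}
The sampled versions of the five derivatives in Assumption \ref{a2} are unbiased, with variance at most $\sigma^2$.
\end{assumption}

\subsection{Bilevel Optimization}
Implicit differentiation of $\nabla_yg(x,y^*(x))=0$ gives $\nabla F(x)=\bn f(x,y^*(x))$, where
\[
 \bn f=\nabla_xf-\nabla^2_{xy}g\,(\nabla^2_{yy}g)^{-1}\nabla_yf .
\]
Let $\bar\xi=(\xi,\zeta^0,\dots,\zeta^{K-1},j)$ have independent entries, with $j$ uniform on $\{0,\dots,K-1\}$. The Neumann estimator of $\bn f$ is
\[
 \bn f(z;\bar\xi)=\nabla_xf(z;\xi)-\frac K{L_g}\nabla^2_{xy}g(z;\zeta^0)\prod_{i=1}^j\Big(I-\frac{\nabla^2_{yy}g(z;\zeta^i)}{L_g}\Big)\nabla_yf(z;\xi),
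\]
and we denote its mean by $h_K(z)$. We use the constants of \cite{biadam}:
\[
 L_y=L_f+\frac{L_fC_{gxy}}\mu+\frac{L_{gxy}C_{fy}}\mu+\frac{L_{gyy}C_{gxy}C_{fy}}{\mu^2},\qquad
 L=\Big(1+\frac{C_{gxy}}\mu\Big)L_y,\qquad \kappa=\frac{L_g}\mu .
\]
Further, $L_0^2$ is $8$ times the sum of the squares of the four terms of $L_y$, so that $2L_y^2\le L_0^2$. Apart from the Lipschitz bound on $h_K$, the next lemma is essentially in \cite{gw,sustain}.

\begin{lemma}\label{lem:reg}
Under Assumptions \ref{a1}, \ref{a2}, \ref{a4} and \ref{a5}:
\begin{itemize}
\item[(i)] $\bn f$ and $h_K$ are $L_y$-Lipschitz, and $\|h_K-\bn f\|\le\frac{C_{gxy}C_{fy}}\mu(1-\mu/L_g)^K$.
\item[(ii)] $y^*$ is $\kappa$-Lipschitz and $\nabla F$ is $L$-Lipschitz.
\item[(iii)] If Assumption \ref{a3} also holds, $\bn f(\cdot;\bar\xi)$ is $\sqrt KL_y'$-Lipschitz in mean square, where $L_y'$ is $L_y$ with $C_{fy}$ and $C_{gxy}$ each increased by $\sigma$.
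\end{itemize}
\end{lemma}

Below, $L_K$ is \emph{any} mean-square Lipschitz constant of $\bn f(\cdot;\bar\xi)$. This is the property for which \cite{biadam} quotes its constant $L_K$ from \cite{sustain}. Part (iii) supplies an explicit choice, and is our only use of the variance bounds in Assumption \ref{a5}.

\section{Adaptive Bilevel Optimization Methods}
Algorithm \ref{alg} states both methods of \cite{biadam} with a switch $\nu\in\{0,1\}$.

\begin{algorithm}[h]
\caption{BiAdam ($\nu=0$) and VR-BiAdam ($\nu=1$)}\label{alg}
\begin{algorithmic}[1]
\STATE Given $z_1\in\cX\times\cY$, draw $\zeta_1,\bar\xi_1$ and set $v_1=\nabla_yg(z_1;\zeta_1)$, $w_1=\bn f(z_1;\bar\xi_1)$.
\FOR{$t=1,\dots,T$}
\STATE Choose a symmetric matrix $A_t$ and a scalar $b_t$ from the samples drawn so far.
\STATE $\tilde x_{t+1}=\arg\min_{x\in\cX}\{\langle w_t,x\rangle+\frac1{2\gamma}\|x-x_t\|_{A_t}^2\}$, \quad $x_{t+1}=x_t+\eta_t(\tilde x_{t+1}-x_t)$.
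\STATE $\tilde y_{t+1}=\arg\min_{y\in\cY}\{\langle v_t,y\rangle+\frac{b_t}{2\lambda}\|y-y_t\|^2\}$, \quad $y_{t+1}=y_t+\eta_t(\tilde y_{t+1}-y_t)$.
\STATE Draw fresh samples $\zeta,\bar\xi$.
\STATE $v_{t+1}=\alpha_{t+1}\nabla_yg(z_{t+1};\zeta)+(1-\alpha_{t+1})\big(v_t+\nu[\nabla_yg(z_{t+1};\zeta)-\nabla_yg(z_t;\zeta)]\big)$.
\STATE $w_{t+1}=\beta_{t+1}\bn f(z_{t+1};\bar\xi)+(1-\beta_{t+1})\big(w_t+\nu[\bn f(z_{t+1};\bar\xi)-\bn f(z_t;\bar\xi)]\big)$.
\ENDFOR
\STATE Return $x_t$ for a uniformly random $t\in\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\subsection{BiAdam Algorithm}
For $\nu=0$, the vectors $v_t$ and $w_t$ are moving averages. We measure their sensitivity to movement of the iterates by
\[
 \ell^2=\frac{L_1^2}3,\qquad\text{where}\quad L_1^2=\frac{12L_g^2\mu^2}{125L_0^2}+\frac{2L_0^2}3 .
\]

\subsection{VR-BiAdam Algorithm}
For $\nu=1$, they are STORM estimators \cite{storm}, which evaluate each sample at two consecutive iterates. In this case we set
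\[
 \ell^2=4L_2^2,\qquad\text{where}\quad L_2^2=L_g^2+L_K^2 .
\]

\section{Theoretical Analysis}
This section states three lemmas, the bound obtained by adding them, and its specialization to each method. The proofs are in the Appendix.

\subsection{Additional Mild Assumptions}
\begin{assumption}\label{a6}
At every $z$, the estimators $\bn f(z;\bar\xi)$ and $\nabla_yg(z;\zeta)$ have variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{a7}
$A_t\succeq\rho I$ and $b_l\le b_t\le b_u$ for all $t$, where $\rho,b_l>0$.
\end{assumption}

Assumptions \ref{a1}--\ref{a7} are in force from now on, with Assumption \ref{a3} required only for $\nu=1$. So are the following conditions from \cite{biadam}, in which $k,m>0$ and $K$ is a positive integer:
\begin{equation}\label{eq:par}
\begin{gathered}
 \eta_t=\frac k{(m+t)^{1/(2+\nu)}},\qquad \alpha_{t+1}=c_1\eta_t^{1+\nu},\qquad \beta_{t+1}=c_2\eta_t^{1+\nu},\\
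 c_1\ge\frac{125L_0^2}{6\mu^2}+\frac{2\nu}{3k^3},\qquad c_2\ge\frac92+\frac{2\nu}{3k^3},\qquad m\ge\big(k\max(c_1,c_2)\big)^{2+\nu},\\
 0<\lambda\le\frac{b_l}{6L_g},\qquad 0<\gamma\le\frac\rho{4L\eta_0},\qquad K\ge\frac{L_g}\mu\log\frac{C_{gxy}C_{fy}T}\mu .
\end{gathered}
\end{equation}
They imply $\alpha_{t+1},\beta_{t+1}\le1$, $\eta_t\le2/9$ and $\|h_K-\bn f\|\le1/T$. Finally, put
\[
 r=\begin{cases}1&\text{if $(b_t)$ is almost surely nonincreasing,}\\ b_u/b_l&\text{otherwise.}\end{cases}
\]

\subsection{Useful Convergence Metric and Lemmas}
Denote the steps and the errors by
\[
 p_t=\tilde x_{t+1}-x_t,\quad q_t=\tilde y_{t+1}-y_t,\quad \delta_t=y_t-y^*(x_t),\quad e_t^v=v_t-\nabla_yg(z_t),\quad e_t^w=w_t-h_K(z_t).
\]
The metric of \cite{biadam} is $\cM_t=(P_t+S_t)/\rho$, where
\[
 P_t=\frac\rho\gamma\|p_t\|,\qquad S_t=\sqrt2\,\|w_t-\bn f(z_t)\|+L_0\|\delta_t\| .
\]
Lemma \ref{lem:reg}(i) gives
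\begin{equation}\label{eq:S}
 \sqrt2\,\|w_t-\nabla F(x_t)\|\le S_t\le L_0\|\delta_t\|+\sqrt2\,\|e_t^w\|+\sqrt2/T .
\end{equation}
The gradient mapping is $\cG_t=(x_t-x_{t+1}^+)/\gamma$, where $x_{t+1}^+$ is the minimizer in line 4 with $\nabla F(x_t)$ in place of $w_t$. Adding the optimality conditions of the two minimizers gives $\|x^+_{t+1}-\tilde x_{t+1}\|\le\frac\gamma\rho\|w_t-\nabla F(x_t)\|$. Hence
\begin{equation}\label{eq:map}
 \|\cG_t\|\le\cM_t,\qquad\text{and}\qquad \|\nabla F(x_t)\|=\|A_t\cG_t\|\le\|A_t\|\cM_t\quad\text{if }\cX=\R^d .
\end{equation}

With $\Delta_0=\|\delta_1\|^2$, the initial point and the noise enter the bounds through
\[
 X=\frac{\rho(F(x_1)-F^*)}\gamma,\qquad Y=\frac{\E[b_1]L_0^2\Delta_0}{\lambda\mu},\qquad
 N=\frac{2\sigma^2}{\eta_0^\nu}+2^\nu(c_1^2+c_2^2)\sigma^2\sum_{t=1}^T\eta_t^{2+\nu}.
\]
We also abbreviate $\Lambda=b_lL_0^2/(\lambda\mu)$ and $\Omega=\kappa b_uL_0/(\lambda\mu)$.

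\begin{lemma}[Outer step]\label{lem:outer}
$3\nn P\le8X+2\nn S$.
\end{lemma}

\begin{lemma}[Inner step]\label{lem:inner}
$\displaystyle \frac32L_0^2\nn\delta+15r\Lambda\nn q\le3rY+\frac{6rL_0^2}{\mu^2}\nn{e^v}+6\Omega^2\nn p$.
\end{lemma}

\begin{lemma}[Estimators]\label{lem:est}
$\displaystyle \frac{6L_0^2}{\mu^2}\nn{e^v}+\frac92\nn{e^w}\le N+\ell^2\big(\nn p+\nn q\big)$.
\end{lemma}

The first two lemmas are proved along each sample path and do not depend on how $v_t$ and $w_t$ are produced. Together, the three give our main bound.

\begin{theorem}\label{th:main}
If $\ell^2\le15\Lambda$ and $18\Omega^2+3r\ell^2\le\rho^2/\gamma^2$, then both methods satisfy
\[
 \avg\E\cM_t^2\le\frac{12X+23rY+8rN+45k/T}{\rho^2\,T\eta_T}.
\]
\end{theorem}

\subsection{Convergence Analysis of BiAdam Algorithm}
The published parameter ranges satisfy the hypotheses of Theorem \ref{th:main}. Write $\bar A=(\avg\E\|A_t\|^2)^{1/2}$.

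\begin{theorem}[cf.\ Theorems 1 and 2 of \cite{biadam}]\label{th:bi}
Let $\nu=0$, $\lambda\le\frac{15b_lL_0^2}{4L_1^2\mu}$ and $\gamma\le\frac{\sqrt6\lambda\mu\rho}{\sqrt{6L_1^2\lambda^2\mu^2+125b_u^2L_0^2\kappa^2}}$. Then
\[
 \avg\E\|\cG_t\|\le\avg\E\cM_t\le2\sqrt{3rG}\,\Big(\frac{m^{1/4}}{T^{1/2}}+\frac1{T^{1/4}}\Big),
\]
where
\[
 G=\frac1{k\rho^2}\Big(X+5Y+2\sigma^2+2m\sigma^2\ln(m+T)+\frac{4(m+T)}{9T^2}+\frac{8k^2}T\Big).
\]
If $\cX=\R^d$, then also $\avg\E\|\nabla F(x_t)\|\le2\bar A\sqrt{6rG}\,\big(\sqrt{m/T}+T^{-1/4}\big)$.
\end{theorem}

\begin{remark}
For fixed parameters, $G=O(\log T)$. With the smallest admissible $K$, an iteration uses $O(\log T)$ samples. The sample complexity is therefore $\tilde O(\epsilon^{-4})$.
\end{remark}

\subsection{Convergence Analysis of VR-BiAdam Algorithm}
\begin{theorem}[cf.\ Theorems 3 and 4 of \cite{biadam}]\label{th:vr}
Let $\nu=1$, $m\ge2$, $\lambda\le\frac{15b_lL_0^2}{16L_2^2\mu}$ and $\gamma\le\frac{\sqrt6\lambda\mu\rho}{2\sqrt{24L_2^2\lambda^2\mu^2+125b_u^2L_0^2\kappa^2}}$. Then
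\[
 \avg\E\|\cG_t\|\le\avg\E\cM_t\le2\sqrt{3rM}\,\Big(\frac{m^{1/6}}{T^{1/2}}+\frac1{T^{1/3}}\Big),
\]
where
\[
 M=\frac1{k\rho^2}\Big(X+5Y+\frac{2m^{1/3}\sigma^2}k+2k^3(c_1^2+c_2^2)\sigma^2\ln(m+T)+\frac{6k^2(m+T)^{1/3}}T\Big).
\]
If $\cX=\R^d$, then also $\avg\E\|\nabla F(x_t)\|\le2\bar A\sqrt{6rM}\,\big(\sqrt{m/T}+T^{-1/3}\big)$.
\end{theorem}

\begin{remark}
By Lemma \ref{lem:reg}(iii), $1/\lambda$ and $1/\gamma$ can be taken polylogarithmic in $T$. Then $M=\tilde O(1)$, and the sample complexity is $\tilde O(\epsilon^{-3})$.
\end{remark}

\begin{remark}
The constants $G$ and $M$ are exactly those of \cite{biadam}, with $b_1$ read as $\E b_1$ when it is random. For $r=1$, Theorems \ref{th:bi} and \ref{th:vr} are thus the four published bounds without their additive $O(1/T)$ terms. Our $\kappa$ is the one in the tracking lemma of \cite{biadam}. That paper also uses the letter for $C_{gxy}/\mu$. Our proof allows this value too, provided that it is at least $1$ when $r>1$.
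\end{remark}

\section{Examples}
Two scalar examples show that $r$ cannot be omitted. They play no part in the convergence proof. In both, let
\[
 f(x,y)=\tfrac12x^2-y\sin x,\qquad g(x,y)=\tfrac12y^2,\qquad \cY=[-1,1],\qquad \cX=\R\ \text{ or }\ [-1,1].
\]
Then $y^*=0$, $F(x)=x^2/2$ and $\bn f=x-y\cos x$. We may take $L_f=L_g=2$ and $\mu=C_{fy}=C_{gxy}=L_{gxy}=L_{gyy}=1$. Set $x_1=0$, so that $X=0$. Let $A_t=\rho=1$, $b_1=b_l=1$, and $b_t=b_u=r$ for $t\ge2$. For either method, fix admissible $k,m,c_1,c_2$, and take the smallest admissible $K$ and the largest admissible $\lambda$. Then $\lambda\le1/12$, and $1/\lambda$ is at most polylogarithmic in $T$.

\subsection{Exact Gradients}
Let $\sigma=0$ and $y_1=1$. With $\Sigma=\sum_{t=1}^T\eta_t$ and $\tau=1/(100L_0)$, choose $r=4\lambda\Sigma$ and $\gamma=\tau/\Sigma$. Then $r\to\infty$ as $T\to\infty$. Since $\Omega=8L_0\Sigma$, this $\gamma$ is admissible for large $T$.

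We claim that the iterates stay in $[0,\tau]\times[\frac12,1]$. If $z_1,\dots,z_t$ lie there, then $v_t\in[\frac12,1]$ and $-w_t\in[\frac14,1]$, because both estimators are convex combinations of exact values at these points. The constraints are inactive, so
\[
 1\ge y_{t+1}\ge1-\lambda-\frac{\lambda\Sigma}r\ge\frac12,\qquad
 \tau=\gamma\Sigma\ge x_{t+1}\ge\frac\gamma4\sum_{i=1}^t\eta_i\ge\frac{\tau t}{4T}.
\]
This proves the claim. It also shows that the average of $|\cG_t|=|\nabla F(x_t)|=x_t$ is at least the constant $\tau/16$.

On the other hand, $G,M=O(1/\lambda)$, so the right sides of Theorems 1--4 in \cite{biadam} are $O((\lambda\Sigma)^{-1/2})=O(r^{-1/2})$. All four bounds fail for large $T$, and any factor that repairs them must have order at least $\sqrt r$.

\subsection{Noisy Gradients}
Replacing $b_1$ by $b_u$ in $G$ and $M$ would not repair the bounds on $\cM_t$. Take $y_1=0$ and $g(x,y;\zeta)=y^2/2-\zeta y$, where $\zeta$ is a uniform random sign. Now $\sigma=1$ and $\Delta_0=0$, so the modified bounds are $\tilde O(T^{-1/4})$ independently of $b_u$. However, $|y_2|=\eta_1\lambda$, and for fixed $T$ we have $y_t\to y_2$ for $2\le t\le T$ as $b_u\to\infty$. Since $\cM_t\ge L_0|y_t|$, the modified bounds fail when $T$ and then $b_u$ are large.

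\section{Conclusions}
The convergence theorems for BiAdam and VR-BiAdam follow from one inequality for the outer step, one for the inner step and one for the estimators. The inner inequality comes from expanding a square in the inverse Hessian metric, and only the estimator inequality distinguishes the two methods. The proof covers the published parameter ranges and all adaptive sequences allowed by the assumptions, with a correction factor of optimal order.

\appendices
\section{Detailed Proofs in Convergence Analysis}
All second moments below are finite, by induction on $t$: we have $\|p_t\|\le\gamma\|w_t\|/\rho$ and $\|q_t\|\le\lambda\|v_t\|/b_l$, and the oracles have Lipschitz means and bounded variance.

\begin{proof}[Proof of Lemma \ref{lem:reg}]
(i) Put $\omega=1-\mu/L_g$ and $U_j=L_g^{-1}\nabla^2_{xy}g\,(I-\nabla^2_{yy}g/L_g)^j\,\nabla_yf$. Independence and the Neumann series give
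\[
 h_K=\nabla_xf-\sum_{j=0}^{K-1}U_j,\qquad \bn f=\nabla_xf-\sum_{j=0}^\infty U_j .
\]
Summing $\|U_j\|\le C_{gxy}C_{fy}\omega^j/L_g$ over $j\ge K$ bounds the bias. Changing one factor at a time shows that $U_j$ is Lipschitz with constant
\[
 l_j=(L_fC_{gxy}+L_{gxy}C_{fy})\frac{\omega^j}{L_g}+L_{gyy}C_{gxy}C_{fy}\frac{j\omega^{j-1}}{L_g^2},
\]
and $L_f+\sum_{j\ge0}l_j=L_y$.

(ii) Let $y'=y^*(x')$. Strong convexity and $\nabla_yg(x,y^*(x))=\nabla_yg(x',y')=0$ give
\[
 \mu\|y'-y^*(x)\|\le\|\nabla_yg(x,y')-\nabla_yg(x',y')\|\le\min(L_g,C_{gxy})\|x-x'\| .
\]
Now apply (i) to $\nabla F(x)=\bn f(x,y^*(x))$.

(iii) The sampled factors $\nabla^2_{xy}g$ and $\nabla_yf$ are independent, with root mean squares at most $C_{gxy}+\sigma$ and $C_{fy}+\sigma$. Let $l_j'$ be $l_j$ with these two constants. As in (i), the sampled version of $U_j$ is $l_j'$-Lipschitz in mean square. Averaging over $j$, the estimator has constant at most $L_f+(\frac1K\sum_{j<K}(Kl_j')^2)^{1/2}\le\sqrt KL_y'$.
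\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:outer}]
The optimality condition in line 4, tested at $x_t$, gives $\langle w_t,p_t\rangle\le-\frac\rho\gamma\|p_t\|^2$. By $L$-smoothness of $F$, (\ref{eq:S}) and $L\eta_t\gamma\le\rho/4$,
\[
 \frac\rho\gamma\big(F(x_{t+1})-F(x_t)\big)\le\eta_t\Big(\frac{P_tS_t}{\sqrt2}-P_t^2+\frac18P_t^2\Big)\le\eta_t\Big(\frac14S_t^2-\frac38P_t^2\Big).
\]
Sum over $t$ and take expectations.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inner}]
Fix $t$. Let $s=\lambda/b_t$ and $H=\int_0^1\nabla^2_{yy}g(x_t,y^*(x_t)+u\delta_t)\,du$. Then $\mu I\preceq H\preceq L_gI$ and $\nabla_yg(z_t)=H\delta_t$, so $e_t^v=v_t-H\delta_t$. Expanding $\|e_t^v\|^2_{H^{-1}}$ gives (\ref{eq:identity}). As $1/L_g\ge6s$, it follows that
\[
 2\langle v_t,\delta_t\rangle\ge\mu\|\delta_t\|^2+6s\|v_t\|^2-\frac1\mu\|e_t^v\|^2 .
\]
The point $\tilde y_{t+1}$ is the projection of $y_t-sv_t$ onto $\cY$. This projection is nonexpansive and fixes both $y_t$ and $y^*(x_t)$. Therefore $\|q_t\|\le s\|v_t\|$ and
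\[
 \|\delta_t+q_t\|^2\le\|\delta_t-sv_t\|^2\le(1-s\mu)\|\delta_t\|^2-5\|q_t\|^2+\frac s\mu\|e_t^v\|^2 .
\]
Put $\theta=\eta_ts\mu/2\le1/2$. By convexity of the squared norm,
\[
 \|\delta_t+\eta_tq_t\|^2\le(1-2\theta)\|\delta_t\|^2-5\eta_t\|q_t\|^2+\frac{\eta_ts}\mu\|e_t^v\|^2 .
\]
The target $y^*(x_t)$ moves by at most $\kappa\eta_t\|p_t\|$, so
$\|\delta_{t+1}\|^2\le\frac1{1-\theta}\|\delta_t+\eta_tq_t\|^2+\frac1\theta\kappa^2\eta_t^2\|p_t\|^2$.
Since $\frac{1-2\theta}{1-\theta}\le1-\theta$ and $1\le\frac1{1-\theta}\le2$, we obtain
\begin{equation}\label{eq:track}
 \eta_t\Big(\frac{s\mu}2\|\delta_t\|^2+5\|q_t\|^2\Big)\le\|\delta_t\|^2-\|\delta_{t+1}\|^2+\eta_t\Big(\frac{2s}\mu\|e_t^v\|^2+\frac{2\kappa^2}{s\mu}\|p_t\|^2\Big).
\end{equation}
Let $\bar b_t=b_t$ in the first case of the definition of $r$, and $\bar b_t=b_u$ in the second. In both cases $\bar b_t$ is nonincreasing and
\[
 \max(b_t,rb_l)\le\bar b_t\le\min(rb_t,b_u).
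\]
In particular, $\sum_t\bar b_t(\|\delta_t\|^2-\|\delta_{t+1}\|^2)\le rb_1\Delta_0$. Multiply (\ref{eq:track}) by $3L_0^2\bar b_t/(\lambda\mu)$, sum over $t$ and take expectations.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
Consider either estimator. Let $e_t$ be its error, $a=c\eta_t^{1+\nu}$ its momentum weight, $\hat h$ its oracle at the fresh sample, and $h$ the mean of that oracle. Then $\E\|e_1\|^2\le\sigma^2$ and
\[
 e_{t+1}=(1-a)(e_t+D)+a(\hat h-h)(z_{t+1}),\qquad D=(\nu\hat h-h)(z_{t+1})-(\nu\hat h-h)(z_t).
\]
Let $C$ be a Lipschitz constant of $h$ if $\nu=0$, and a mean-square Lipschitz constant of $\hat h$ if $\nu=1$. The points $z_t,z_{t+1}$ are determined by the past, and centering does not increase a second moment. So in both cases (\ref{eq:block}) gives
\[
 \E\|D\|^2\le2C^2\eta_t^2\,\E\big(\|p_t\|^2+\|q_t\|^2\big).
\]

If $\nu=0$, then $D$ is determined by the past, and convexity gives
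\[
 \E\|e_{t+1}\|^2\le(1-a)\E\|e_t\|^2+\E\|D\|^2/a+a^2\sigma^2 .
\]
Summing over $t$,
\begin{equation}\label{eq:ma}
 c\nn e\le\sigma^2+c^2\sigma^2\sum_{t=1}^T\eta_t^2+\frac{2C^2}c\big(\nn p+\nn q\big).
\end{equation}

If $\nu=1$, then $D$ is conditionally centered, and so
\[
 \E\|e_{t+1}\|^2\le(1-a)\E\|e_t\|^2+2\E\|D\|^2+2a^2\sigma^2 .
\]
Divide by $\eta_t$ and sum, using $\eta_t^{-1}-\eta_{t-1}^{-1}\le\eta_t^2(\eta_t^{-3}-\eta_{t-1}^{-3})=\eta_t^2/k^3\le2\eta_t/(3k^3)$. This gives
\begin{equation}\label{eq:storm}
 \Big(c-\frac2{3k^3}\Big)\nn e\le\frac{\sigma^2}{\eta_0}+2c^2\sigma^2\sum_{t=1}^T\eta_t^3+4C^2\big(\nn p+\nn q\big).
\end{equation}

For $v_t$ take $C=L_g$. For $w_t$ take $C=L_0/\sqrt2$ in (\ref{eq:ma}), as Lemma \ref{lem:reg}(i) permits, and $C=L_K$ in (\ref{eq:storm}). Add one third of the inequality for $v_t$ to the inequality for $w_t$, and use the lower bounds on $c_1,c_2$ in (\ref{eq:par}).
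\end{proof}

\subsection{Convergence Analysis of Both Algorithms}
\begin{proof}[Proof of Theorem \ref{th:main}]
Add $r$ times Lemma \ref{lem:est} to Lemma \ref{lem:inner}. The terms in $e^v$ cancel, and those in $q$ can be dropped because $\ell^2\le15\Lambda$. As $r\ge1$,
\[
 \frac32L_0^2\nn\delta+\frac92\nn{e^w}\le r(3Y+N)+(6\Omega^2+r\ell^2)\nn p\le r(3Y+N)+\frac13\nn P .
\]
By (\ref{eq:S}) and the Cauchy--Schwarz inequality, with $\frac23+\frac49+\frac13\le\frac32$,
\[
 S_t^2\le\frac32\Big(\frac32L_0^2\|\delta_t\|^2+\frac92\|e_t^w\|^2+\frac6{T^2}\Big).
\]
Set $Z=r(3Y+N)+6k/T$. Since $\eta_t\le k$ for $t\ge1$, the last two displays give
\[
 2\nn S\le3Z+\nn P .
\]
Adding Lemma \ref{lem:outer} yields $2\nn P\le8X+3Z$. Hence
\[
 \rho^2\eta_T\sum_{t=1}^T\E\cM_t^2\le2\nn P+2\nn S\le3\nn P+3Z\le12X+\frac{15}2Z .\qedhere
\]
\end{proof}

\subsection{Recovering the Published Constants}
\begin{proof}[Proof of Theorems \ref{th:bi} and \ref{th:vr}]
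In both theorems, the bounds on $\lambda$ and $\gamma$ imply
\[
 \ell^2\le\frac{15}4\Lambda,\qquad \frac{125}6\Omega^2+3\ell^2\le\frac{\rho^2}{\gamma^2}.
\]
For $r=1$, the hypotheses of Theorem \ref{th:main} follow at once. For $r=b_u/b_l$ they follow from $r\Lambda=\Omega^2\lambda\mu/(\kappa^2b_u)\le\Omega^2/6$, which gives $3r\ell^2\le2\Omega^2$.

To compare the constants, note that $\sum_{t=1}^T\eta_t^{2+\nu}\le k^{2+\nu}\ln\frac{m+T}m$. If $\nu=0$, then $c_i^2k^2\le m$ and $m\ln(1/m)\le1/2$, so $N\le3\sigma^2+2m\sigma^2\ln(m+T)$. Moreover,
\[
 \frac{4(m+T)}{9T^2}+\frac{8k^2}T\ge\frac1T\Big(\frac49+8k^2\Big)\ge\frac{15k}{4T}.
\]
If $\nu=1$, then $m\ge2$, so $N$ is at most the sum of the two noise terms of $k\rho^2M$. Also $km^{1/3}\ge c_2k^2\ge\frac2{3k}+\frac92k^2\ge\frac23$, so the last term of $k\rho^2M$ is at least $4k/T$.

The numerator in Theorem \ref{th:main} is thus at most $12rk\rho^2G$ or $12rk\rho^2M$, respectively, and
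\[
 \avg\E\cM_t^2\le\begin{cases}12rG\,(m+T)^{1/2}/T&\text{if }\nu=0,\\ 12rM\,(m+T)^{1/3}/T&\text{if }\nu=1.\end{cases}
\]
Take square roots and apply the Cauchy--Schwarz inequality together with (\ref{eq:map}). With $a=1/4$ or $a=1/6$, use $(m+T)^a\le m^a+T^a$ for the bounds on $\cM_t$, and $(m+T)^a\le\sqrt2\,(m^{1/2}+T^a)$ for those on $\nabla F(x_t)$.
\end{proof}

\end{document}
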